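\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Reversible Supermarket Models: Exact Solution and Spectral Gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q.-L. Li described a supermarket model in which each customer joins the shortest of several sampled lines and one mobile server serves the longest of several sampled lines. This paper allows both choice numbers to be random and asks when the model with finitely many lines is reversible. At any load $\rho<1$, apart from the case without choice, it is reversible for every number $n$ of lines if and only if the two choice numbers have the same zero-truncated Poisson distribution. We solve this Poisson model for every $n$ and every $\rho<1$. Its stationary distribution is explicit, and the number of customers is a sum of $n$ independent geometric random variables. Its differential equations for the fraction measure become linear after a change of variables. The spectral gap of its ordered queue lengths is given exactly by a formula with three phases, and above an explicit load it equals that of the fully pooled M/M/1 queue. The solution also gives an explicit stochastic bound, for all $n$ and $\rho<1$, for models whose input and output choice numbers are both at least two.
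\end{abstract}

\section{Introduction}

This paper looks for supermarket models that can be solved with finitely many waiting lines, before any limit is taken. The question comes from the last section of Li \cite{Li}, which contains two examples. In the first, a mobile server has an \emph{output} choice number: it samples some lines and serves the longest. In the second, several \emph{input} choice numbers are mixed in one system. Together they give a class of models indexed by two probability distributions, in which a service can undo an arrival. It is therefore natural to ask which of these models are reversible. We show that there is exactly one nontrivial family that is reversible for every number of lines, and we compute its stationary distribution and its spectral gap.

Supermarket models describe randomized load balancing, and most of what is known about them is asymptotic in the number $n$ of lines. Readers may refer to the mean-field limit by Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit}; mixing and the longest queue by Luczak and McDiarmid \cite{LM}; heavy traffic by Brightwell and Luczak \cite{BL} and, at load $1-1/n$, by Kalimulina \cite{Kal}; and output choices by Alanyali and Dashouk \cite{AD} and Dieker and Suk \cite{DS}. The classical exact analyses of shortest-queue routing, by Kingman \cite{King} and Adan, Wessels and Zijm \cite{AWZ}, concern two lines. So does the join-the-shortest, serve-the-longest polling system of Perel, Perel and Yechiali \cite{PPY}. Product forms in any dimension are known for other mechanisms, for example insensitive routing by Bonald, Jonckheere and Prouti\`{e}re \cite{BJP}, replicated jobs by Gardner et al.\ \cite{Gar}, and deletions from relaxed priority queues by Walzer and Williams \cite{WW}. They also arise in diffusion limits, see Banerjee, Budhiraja and Estevez \cite{BBE}. We know of no earlier closed form, valid for arbitrary $n$ and all stable loads, for the stationary distribution or the spectral gap of a supermarket model with a bounded mean number of choices, except for independent M/M/1 queues.

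The closest relatives of our formulas lie outside queueing theory. Brownian particles with rank-dependent drifts were studied by Pal and Pitman \cite{PP}. For drifts linear in the rank, Le Doussal \cite{LeD} obtained relaxation rates on the line from the Bose gas and the Burgers equation. Walks with rates geometric in the rank, jumping in one direction, appear in Van Peski \cite{VP}. Related measures on partitions appear in Fulman \cite{Ful} and Fulman and Kaplan \cite{FK}, and a related operator on the half-line in van Diejen and Emsiz \cite{DE}. In the last four works the deformation parameter lies on the other side of $1$ from the range that describes load balancing. Remarks \ref{R:credit} and \ref{R:boson} give the correspondences.

The paper makes three main contributions. Let customers arrive at rate $n\lambda$, let the server work at rate $n\mu$, and let $\rho=\lambda/\mu<1$. The first contribution is a classification (Theorem \ref{T:class}). The model is reversible for all $n$ if and only if both choice numbers equal one, or both are Poisson with the same parameter $\theta>0$, conditioned to be positive. The mean number of choices is then $\theta/(1-e^{-\theta})$, which can be any number larger than one.

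The second is the solution of this Poisson model (Theorems \ref{T:stat} and \ref{T:lin}). Put $q=e^{-\theta/n}$. The stationary state can be sampled exactly by dealing customers to the lines in turn, and the stationary number $L$ of customers satisfies
\[
E\left[s^{L}\right]=\prod_{j=0}^{n-1}\frac{1-\rho q^{j}}{1-s\rho q^{j}},\qquad 0\le s\le1 .
\]
Moreover, an exponential change of variables gives closed linear equations for the time evolution, both for finite $n$ and for the mean-field equations.

The third is the spectral gap $\gamma$ of the ordered queue lengths in the Poisson model (Theorem \ref{T:gap}):
\begin{equation}
\frac{\gamma}{n\mu}=\left\{
\begin{array}{ll}
\dfrac{1-q}{1-q^{n}}\left(1-\sqrt{\rho q^{n-1}}\right)^{2}, & 0<\rho\le q^{n+1},\\[3mm]
(1-q)(1-\rho/q), & q^{n+1}\le\rho\le q^{2},\\[2mm]
\left(1-\sqrt{\rho}\right)^{2}, & q^{2}\le\rho<1 .
\end{array}\right. \label{gap}
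\end{equation}
The last line is the spectral gap of one M/M/1 queue with rates $n\lambda$ and $n\mu$. Thus, for the spectral gap, resource pooling is exact in a finite system at loads strictly below one. The classical model, with input choices only, is not reversible, and we do not solve it.

The sections are arranged as follows. Section 2 describes the models and compares them with each other. Section 3 determines the reversible ones. Section 4 derives the stationary distribution and the linear equations of the Poisson model, and Section 5 computes its spectral gap. Section 6 applies the solution to heavy traffic and to fixed choice numbers. Each result is stated at the end of the derivation that proves it.

\section{Supermarket Models with Input and Output Choices}

In this section, we describe the model as a Markov chain and give a comparison between different choice numbers.

There are $n\ge2$ waiting lines. Customers arrive as a Poisson process of rate $n\lambda$. Each customer draws an input choice number $d\ge1$, samples $d$ lines uniformly with replacement, and joins a shortest sampled line. Service epochs form a Poisson process of rate $n\mu$. At each epoch the server draws an output choice number $f\ge1$, samples $f$ lines in the same way, and removes one customer from a longest sampled line. The epoch is lost if all sampled lines are empty. All draws are independent. We write
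\[
\Phi(s)=E\left[s^{d}\right],\qquad\Psi(s)=E\left[s^{f}\right],
\]
and we assume throughout that $0<\rho=\lambda/\mu<1$. Constant $d$ and $f$ give the model of Section 5.1 of \cite{Li}. The case $f=1$ gives the model of Section 5.2 of \cite{Li}, which includes the classical supermarket model.

Let $x_{1}\ge\cdots\ge x_{n}$ be the ordered queue lengths, and call $i$ the \emph{rank} of the line of length $x_i$. Let $N_{k}$ be the number of lines with at least $k$ customers, so that $N_{0}=n$. The vectors $x$ and $N=(N_{1},N_{2},\ldots)$ determine each other, and $N/n$ is the fraction measure. Their evolution does not depend on how ties are broken. We may thus say that a customer takes the largest sampled rank and the server takes the smallest. Arrivals and services of rank at most $m$ then occur at the rates
\[
A(m)=n\lambda\,\Phi(m/n),\qquad B(m)=n\mu\left[1-\Psi(1-m/n)\right].
\]
Those of rank exactly $i$ occur at the positive rates $a_{i}=A(i)-A(i-1)$ and $b_{i}=B(i)-B(i-1)$. Hence $N(t)$ is an irreducible Markov chain with bounded rates, and its transitions are, for $k\ge1$,
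\begin{equation}
\begin{array}{ll}
N\to N+e_{k} & \text{at rate }A(N_{k-1})-A(N_{k}),\\
N\to N-e_{k} & \text{at rate }B(N_{k})-B(N_{k+1}),
\end{array}\label{rates}
\end{equation}
where $e_k$ is the $k$th unit vector. We denote its generator by $\Q$ and its semigroup by $P_t$. Reversibility and the spectral gap always refer to this chain. The differential equations for the fraction measure associated with (\ref{rates}) are $S_0=1$ and, for $k\ge1$,
\begin{equation}
\frac{\mathrm{d}S_{k}}{\mathrm{d}t}=\lambda\left[\Phi(S_{k-1})-\Phi(S_{k})\right]-\mu\left[\Psi(1-S_{k+1})-\Psi(1-S_{k})\right]. \label{ode}
\end{equation}

For $k\ge-1$ let
\[
T_{k}=\sum_{j>k}N_{j}=\sum_{i=1}^{n}(x_{i}-k)^{+}.
\]
Then $L=T_{0}$ is the number of customers and $T_{-1}=n+L$. For $k\ge0$, an arrival of rank $i$ raises $T_{k}$ by one if $i\le N_{k}$, and a service of rank $i$ lowers $T_k$ by one if $i\le N_{k+1}$. Otherwise $T_k$ is unchanged.

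We now use a standard coupling, see Turner \cite{Tur} for input choices. Take a second model, marked by tildes, with the same $n,\lambda,\mu$ and with $\Phi\le\widetilde{\Phi}$ and $\Psi\le\widetilde{\Psi}$ on $[0,1]$. Then $A\le\widetilde A$ and $B\ge\widetilde B$. We can therefore run the two models with common epochs, so that the arrival ranks satisfy $I\ge\widetilde{I}$ and the service ranks satisfy $J\le\widetilde{J}$.

Suppose that $T_{k}\le\widetilde{T}_{k}$ for all $k$ just before an epoch. The epoch can destroy the inequality at an index $k\ge0$ only if $T_{k}=\widetilde{T}_{k}$. In that case
\[
N_{k}=T_{k-1}-T_{k}\le\widetilde{N}_{k},\qquad N_{k+1}=T_{k}-T_{k+1}\ge\widetilde{N}_{k+1}.
\]
So $I\le N_{k}$ implies $\widetilde{I}\le\widetilde{N}_{k}$, and $\widetilde{J}\le\widetilde{N}_{k+1}$ implies $J\le N_{k+1}$. The inequality is thus preserved.

We may always take $\widetilde{\Phi}(s)=\widetilde{\Psi}(s)=s$, which gives $n$ independent M/M/1 queues. Starting both models empty, we get $\liminf_{t\to\infty}P\{L(t)=0\}\ge(1-\rho)^{n}>0$. This gives positive recurrence, and letting $t\to\infty$ in the coupling gives the following lemma.

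\begin{Lem}\label{L:comp}
For all $\Phi$ and $\Psi$ and all $\rho<1$, the chain $N(t)$ is positive recurrent. If $\Phi\le\widetilde{\Phi}$ and $\Psi\le\widetilde{\Psi}$ on $[0,1]$, then in steady state $T_{k}$ is stochastically smaller than $\widetilde{T}_{k}$ for every $k\ge0$.
\end{Lem}

We write $p$ for the stationary distribution of $N(t)$.

\begin{Rem}
The fixed point equations in Section 5.1 of \cite{Li} contain $\pi_{k}^{f}$, the probability that \emph{all} sampled lines have at least $k$ customers. For the longest sampled line the probability is $1-(1-\pi_{k})^{f}$, as in (\ref{ode}). By Lemma \ref{L:comp}, the transience for $d<f$ stated in Remark 3 of \cite{Li} does not occur when the longest sampled line is served.
\end{Rem}

\section{Reversible Supermarket Models}

In this section, we derive a necessary condition for detailed balance from cycles of length four, show that it is sufficient, and translate it into a condition on the choice numbers.

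Suppose that the chain is reversible. By (\ref{rates}), whenever $N_k<N_{k-1}$,
\[
\frac{p(N+e_{k})}{p(N)}=\frac{A(N_{k-1})-A(N_{k})}{B(N_{k}+1)-B(N_{k+1})}.
\]
Let $0\le l<m<n$ and $N=(m,l,0,0,\ldots)$. Computing $p(N+e_{1}+e_{2})/p(N)$ in the two possible orders gives
\[
\frac{A(n)-A(m)}{B(m+1)-B(l)}\cdot\frac{A(m+1)-A(l)}{B(l+1)}
=\frac{A(m)-A(l)}{B(l+1)}\cdot\frac{A(n)-A(m)}{B(m+1)-B(l+1)}.
\]
This simplifies to
\begin{equation}
\frac{a_{l+1}+\cdots+a_{m}}{a_{m+1}}=\frac{b_{l+2}+\cdots+b_{m+1}}{b_{l+1}}. \label{cycle}
\end{equation}
For $l=m-1$, Equation (\ref{cycle}) says that $a_{m}/a_{m+1}=b_{m+1}/b_{m}$. Call this ratio $q_{m}$. For $l=m-2$ it says that $q_{m-1}q_{m}+q_{m}=q_{m-1}+q_{m-1}q_{m}$. Hence all $q_{m}$ have a common value $q$, and $q\le1$ because $\Phi$ is convex. Since $\sum a_i=n\lambda$ and $\sum b_i=n\mu$, we obtain
\begin{equation}
a_{i}=\rho\,b\,q^{n-i},\qquad b_{i}=b\,q^{i-1},\qquad b=\frac{n\mu}{1+q+\cdots+q^{n-1}}. \label{geo}
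\end{equation}

Conversely, assume (\ref{geo}). Label the lines $1,\ldots,n$, let $z_{i}$ be the length of line $i$, and define its \emph{height} by
\[
y_{i}=z_{i}+\frac{i-1}{n}.
\]
No two heights differ by an integer. We rank the lines by height, which is one way of breaking ties. Then line $i$ gains a customer at rate $\rho\,b\,q^{\#\{j:\,y_{j}<y_{i}\}}$ and, if it is not empty, loses one at rate $b\,q^{\#\{j:\,y_{j}>y_{i}\}}$. Let
\begin{equation}
|z|=\sum_{i}z_{i},\qquad\ell(z)=\sum_{i<j}\left\lfloor|y_{i}-y_{j}|\right\rfloor. \label{ell}
\end{equation}
When $z_{i}$ increases by one, the term of the pair $\{i,j\}$ increases by one if $y_{j}<y_{i}$, decreases by one if $y_{j}>y_{i}+1$, and stays zero otherwise. So the weight $\rho^{|z|}q^{\ell(z)}$ is multiplied by
\[
\frac{\rho\,b\,q^{\#\{j:\,y_{j}<y_{i}\}}}{b\,q^{\#\{j:\,y_{j}>y_{i}+1\}}},
\]
which is the rate of this transition divided by the rate of its reverse. Thus $\rho^{|z|}q^{\ell(z)}$ satisfies detailed balance for the labelled chain. Summing over the finitely many $z$ with a given $N$ gives a positive solution of the detailed balance equations for $N(t)$. By Lemma \ref{L:comp} this solution is a multiple of $p$, so the chain is reversible.

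To interpret (\ref{geo}), let $\Phi_{0}(s)=s$ and, for $\theta>0$,
\[
\Phi_{\theta}(s)=\frac{e^{\theta s}-1}{e^{\theta}-1}.
\]
This is the generating function of a Poisson variable with parameter $\theta$, conditioned to be positive. With $q=e^{-\theta/n}<1$ we have
\[
\Phi_{\theta}(m/n)=\frac{q^{n-m}-q^{n}}{1-q^{n}},\qquad 1-\Phi_{\theta}(1-m/n)=\frac{1-q^{m}}{1-q^{n}}.
\]
So (\ref{geo}) says exactly that $\Phi$, $\Psi$ and $\Phi_{\theta}$ agree at the points $m/n$. The same is true for $q=1$ and $\theta=0$.

Suppose that this agreement holds for infinitely many $n$, with parameters $\theta_{n}$. Taking $m=\lfloor n/2\rfloor$ gives $0<\Phi(1/3)\le\Phi_{\theta_{n}}(1/2)=1/(1+e^{\theta_{n}/2})$, so the $\theta_{n}$ are bounded. Along a subsequence they converge to some $\theta\geq 0$, and by continuity $\Phi=\Psi=\Phi_{\theta}$. We have proved the following theorem.

\begin{The}\label{T:class}
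Let $\rho<1$. For a given $n\ge2$, the model is reversible if and only if (\ref{geo}) holds for some $q\in(0,1]$. For given $\Phi$ and $\Psi$, the following are equivalent:

(a) the model is reversible for every $n\geq 2$;

(b) the model is reversible for infinitely many $n$;

(c) $\Phi=\Psi=\Phi_{\theta}$ for some $\theta\ge0$.
\end{The}

\begin{Rem}
For $\theta>0$, condition (c) is easy to implement: every line is inspected independently with probability $1-q$, and the sampling is repeated if no line was inspected. Choices are needed on both sides. Indeed, if $f=1$, then (\ref{geo}) forces $q=1$ and hence $d=1$, and conversely.
\end{Rem}

\section{A Supermarket Model with Poisson Choice Numbers}

In this section, we derive the stationary distribution of the reversible model and linear equations for its time evolution. By the \emph{Poisson model} we mean the case $\Phi=\Psi=\Phi_{\theta}$ with $\theta>0$. We write
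\[
q=e^{-\theta/n},\qquad b=n\mu\frac{1-q}{1-q^{n}},\qquad r=\rho q^{n-1}.
\]

\subsection{The stationary distribution}

The weights $\rho^{|z|}q^{\ell(z)}$ can be normalized by means of the following algorithm.

\medskip
\textbf{A Dealing Algorithm:} Exact Sampling of the Stationary State

\emph{Step one:} Start with all lines empty and open.

\emph{Step two:} Visit the open lines in the cyclic order $1,2,\ldots,n,1,2,\ldots$. If $j$ lines are closed at the moment of a visit, give the visited line one customer with probability $\rho q^{j}$, and otherwise close it.

\emph{Step three:} When all lines are closed, output their lengths $z$.

\medskip
Let $G_{j}$ be the number of customers dealt while exactly $j$ lines are closed. Then $G_{0},\ldots,G_{n-1}$ are independent and
\begin{equation}
P\{G_{j}\ge k\}=\left(\rho q^{j}\right)^{k},\qquad k\ge0. \label{G}
\end{equation}
In particular, the algorithm stops with probability one.

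Number the rounds $0,1,2,\ldots$, and say that the visit to line $i$ in round $k$ takes place at time $k+(i-1)/n$. The output $z$ determines the whole run: line $i$ receives its customers at the times $y_{i}-z_{i},\ldots,y_{i}-1$ and is closed at time $y_{i}$. The $n$ closings contribute the factor $\prod_{j=0}^{n-1}(1-\rho q^{j})$ to the probability of this run. Each customer contributes $\rho$, times one factor $q$ for each line closed earlier. Line $i$ receives exactly $\lfloor y_{i}-y_{j}\rfloor$ customers after line $j$ is closed if $y_{j}<y_{i}$, and none if $y_j>y_i$. So the total exponent of $q$ is $\ell(z)$, and the output is $z$ with probability
\begin{equation}
\rho^{|z|}q^{\ell(z)}\prod_{j=0}^{n-1}\left(1-\rho q^{j}\right). \label{stat}
\end{equation}
By Section 3, this is the stationary distribution of the labelled chain.

Several quantities can now be read off from the algorithm. Clearly
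\begin{equation}
L=G_{0}+\cdots+G_{n-1},\qquad x_{n}=\lfloor G_{0}/n\rfloor,\qquad x_{1}\ge G_{n-1}. \label{read}
\end{equation}
Also, $N_{k}$ is the number of lines that are open at the start of round $k$. Hence $N_{0},N_{1},N_2,\ldots$ is a Markov chain in the level $k$. Consider a round that starts with $m$ open lines, of which $l$ stay open. Each of these $l$ lines contributes $\rho q^{n-m}$, times one factor $q$ for each earlier closing in the round. Summing over the positions of these lines gives the transition probability
\begin{equation}
K(m,l)=\binom{m}{l}_{q}\left(\rho q^{n-m}\right)^{l}\prod_{j=n-m}^{n-l-1}\left(1-\rho q^{j}\right),\qquad0\le l\le m, \label{K}
\end{equation}
where $\binom{m}{l}_{q}=\prod_{i=1}^{l}(1-q^{m-l+i})/(1-q^{i})$ is the Gaussian binomial coefficient.

The restriction of $K$ to $\{1,\ldots,n\}$ is triangular with diagonal entries $(\rho q^{n-m})^{m}$. Their logarithm is convex in $m$, so the spectral radius is $\max\{r,\rho^{n}\}$. This bounds the exponential rate of $P\{x_{1}\ge k\}=P\{N_{k}\ge1\}$ from above, and (\ref{read}) gives the matching lower bound. Therefore, we obtain the following theorem.

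\begin{The}\label{T:stat}
For the Poisson model with any $n\ge2$ and $\rho<1$, the stationary ordered queue lengths are obtained by sorting the output of the dealing algorithm, whose distribution is (\ref{stat}). In steady state:

(a) $L$ is distributed as the sum of the independent geometric variables in (\ref{G});

(b) $p(N)=\prod_{k\ge1}K(N_{k-1},N_{k})$, with $K$ given by (\ref{K});

(c) the shortest line satisfies $P\{x_{n}\ge k\}=\rho^{nk}$, whatever the value of $\theta$;

(d) the longest line satisfies $\lim_{k\to\infty}P\{x_{1}\ge k\}^{1/k}=\max\{\rho q^{n-1},\rho^{n}\}$.
\end{The}

\begin{Rem}
Time reversal exchanges arrivals and departures. So, as in Burke's theorem (see Kelly \cite{Kel}), the stationary departure process is Poisson with rate $n\lambda$, and the departures before time $t$ are independent of $N(t)$.
\end{Rem}

\begin{Rem}\label{R:credit}
The algebraic identities behind Theorem \ref{T:stat} are known. The fact that (\ref{stat}) sums to one is a form of Bott's formula for the affine symmetric group, see Bj\"{o}rner and Brenti \cite{BB}. The kernel (\ref{K}) is the expression in Theorem 2 of Fulman \cite{Ful} with $u=\rho q^{n}$. There $q>1$ is the size of a finite field, and the kernel generates measures of Cohen--Lenstra type, see also \cite{FK}. What is new here is that the range $q<1$ gives the equilibrium of a supermarket model.
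\end{Rem}

\subsection{Linear equations for the fraction measure}

We use an exponential change of variables of the kind that G\"{a}rtner \cite{Gart} introduced for the exclusion process. Let $\tau_{k}=q^{-T_{k}}$ for $k\ge-1$. Then $\tau_{k-1}=q^{-N_{k}}\tau_{k}$ and $\tau_{k+1}=q^{N_{k+1}}\tau_{k}$. From (\ref{geo}),
\[
\left(q^{-1}-1\right)A(m)=br\left(q^{-m}-1\right),\qquad(1-q)B(m)=b\left(1-q^{m}\right).
\]
For $k\ge0$, the quantity $T_{k}$ increases at rate $A(N_{k})$ and decreases at rate $B(N_{k+1})$. This leads to
\begin{equation}
\Q\tau_{k}=b\left[r\tau_{k-1}-(1+r)\tau_{k}+\tau_{k+1}\right],\qquad\tau_{-1}=q^{-n}\tau_{0}. \label{lin}
\end{equation}
From a fixed initial state, $L(t)$ is at most $L(0)$ plus a Poisson process. All exponential moments are thus finite, and we may take expectations in Dynkin's formula for $\tau_k$.

The same computation applies to (\ref{ode}). Let $S(t)$ be a solution in the space $\ell^{1}$, and put $w_{k}=\exp\{\theta\sum_{j>k}S_{j}\}$ for $k\geq-1$. Summing (\ref{ode}) over the levels above $k\geq0$ gives
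\[
\frac{\mathrm{d}w_{k}}{\mathrm{d}t}=\theta w_{k}\left[\lambda\frac{e^{\theta S_{k}}-1}{e^{\theta}-1}-\mu\frac{1-e^{-\theta S_{k+1}}}{1-e^{-\theta}}\right].
\]
With $\sigma=\rho e^{-\theta}$, this reads
\begin{equation}
\frac{\mathrm{d}w_{k}}{\mathrm{d}t}=\frac{\mu\theta}{1-e^{-\theta}}\left[\sigma w_{k-1}-(1+\sigma)w_{k}+w_{k+1}\right],\qquad w_{-1}=e^{\theta}w_{0}. \label{linode}
\end{equation}
The sequence $w_{k}=1+C\sigma^{k}$ is a stationary solution when $C=\rho(1-e^{-\theta})/(1-\rho)$. Also, every summable fixed point $\pi$ of (\ref{ode}) satisfies $1-\Psi(1-\pi_{k+1})=\rho\Phi(\pi_{k})$, which determines it from $\pi_0=1$. We have proved the following theorem.

\begin{The}\label{T:lin}
Consider the Poisson model with $\rho<1$.

(a) For every $n\geq2$ and every initial state, the expectations $u_{k}(t)=E[q^{-T_{k}(t)}]$ satisfy $u_{-1}=q^{-n}u_0$ and
\[
\frac{\mathrm{d}u_{k}}{\mathrm{d}t}=b\left[ru_{k-1}-(1+r)u_{k}+u_{k+1}\right],\qquad k\ge0.
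\]

(b) Every solution of (\ref{ode}) in $\ell^{1}$ has the form $S_{k}=\theta^{-1}\log(w_{k-1}/w_{k})$, where $w$ solves the linear system (\ref{linode}). The unique summable fixed point is
\[
\pi_{k}=\frac{1}{\theta}\log\frac{1+C\sigma^{k-1}}{1+C\sigma^{k}},\qquad \sigma=\rho e^{-\theta},\qquad C=\frac{\rho(1-e^{-\theta})}{1-\rho}.
\]
\end{The}

\begin{Rem}
This fixed point is not super-exponential. Its tail is geometric with ratio $\rho e^{-\theta}$, because some customers sample only one line. Nevertheless, the mean length $\sum_{k\ge1}\pi_{k}=\theta^{-1}\log[(1-\rho e^{-\theta})/(1-\rho)]$ grows only logarithmically in $1/(1-\rho)$, as in the classical model with two choices.
\end{Rem}

\section{The Spectral Gap of the Poisson Model}

In this section, we prove (\ref{gap}). The lower bound comes from a coupling whose weights are built from (\ref{lin}). The upper bound comes from one eigenfunction and two families of test functions.

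The generator $\Q$ is a bounded self-adjoint operator on $L^{2}(p)$. Call $\eps=(N,k)$ an \emph{edge} if both $N$ and $N+e_{k}$ are states, and write $\nabla F(\eps)=F(N+e_{k})-F(N)$. The Dirichlet form and the spectral gap are
\[
\cE(F,F')=\sum_{\eps=(N,k)}p(N+e_{k})\,\Q(N+e_{k},N)\,\nabla F(\eps)\,\nabla F'(\eps),\qquad
\gamma=\inf_{F}\frac{\cE(F,F)}{\mathrm{Var}_{p}(F)},
\]
where $F$ ranges over the nonconstant functions in $L^{2}(p)$. Let
\[
\gamma_{1}=b\left(1-\sqrt{r}\right)^{2},\qquad\gamma_{2}=b\left(1-q^{n}\right)(1-\rho/q),\qquad\gamma_{3}=n\mu\left(1-\sqrt{\rho}\right)^{2}.
\]
These are the three values of $\gamma$ claimed in (\ref{gap}).

\subsection{A coupling with one extra customer}

We first reduce the lower bound to an inequality on edges. The argument combines the path coupling of Bubley and Dyer \cite{BD} with the coupling method for eigenvalues of Chen \cite{Chen}.

Run two copies of the chain from $N$ and $N+e_{k}$, with the same epochs and the same ranks. Their ordered vectors differ only at rank $m=N_{k}+1$, where the lengths are $k-1$ and $k$. There are three kinds of events.

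(1) An event of rank $i\ne m$ changes both copies by the same vector, so their difference remains $e_{k}$.

(2) An arrival of rank $m$ leads to the edge $(N+e_{k},k+1)$.

(3) A service of rank $m$ leads to the edge $(N-e_{k-1},k-1)$ if $k\ge2$, and merges the copies if $k=1$.

Thus the pair is a Markov chain $\eps_{t}$ on edges until it merges. Functions of edges are given the value zero after merging. Let $\eps^{+i}$ and $\eps^{-i}$ be the results of an arrival and of a service of rank $i$. These two maps do not depend on the rates, and the generator of the pair is
\begin{equation}
\hQ h(\eps)=\sum_{i=1}^{n}\left[a_{i}h(\eps^{+i})+b_{i}h(\eps^{-i})\right]-n(\lambda+\mu)h(\eps). \label{pair}
\end{equation}
Since each copy has generator $\Q$, we have $\hQ\nabla F=\nabla\Q F$ for every function $F$.

Suppose that $h>0$ on all edges and that $\hQ h\le-gh$ for some $g>0$. Stopping on exit from finite sets and using Fatou's lemma, we get
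\begin{equation}
E_{\eps}\left[h(\eps_{t})\right]\le e^{-gt}h(\eps). \label{contr}
\end{equation}
Let $F$ have finite support. Then $\nabla F$ has finite support, so $|\nabla F|\le ch$ for some constant $c$. It follows that
\[
|\nabla P_{t}F(\eps)|=\left|E_{\eps}\left[\nabla F(\eps_{t})\right]\right|\le ce^{-gt}h(\eps).
\]
Only finitely many edges contribute to $\cE(F,P_{t}F)$. Hence, if $\nu_{F}$ is the spectral measure of $F$ for $-\Q$, then
\[
\int se^{-st}\,\nu_{F}(\mathrm{d}s)=\cE(F,P_{t}F)=O\left(e^{-gt}\right)\qquad\text{as }t\to\infty.
\]
So $\nu_{F}$ gives no mass to $(0,g)$. Such $F$ are dense in $L^{2}(p)$, and the kernel of $\Q$ consists of the constants. This proves the following lemma.

\begin{Lem}\label{L:h}
If $g>0$ and a positive function $h$ on edges satisfies $\hQ h\le-gh$, then $\gamma\ge g$.
\end{Lem}

\subsection{The lower bound}

Let $c_{0}=1,c_{1},c_{2},\ldots$ be positive numbers. Put $c_{-1}=\rho/q$, and suppose that
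\begin{equation}
b\left[c_{k-1}-(1+r)c_{k}+rc_{k+1}\right]=-gc_{k},\qquad k\ge0. \label{c}
\end{equation}
Define
\begin{equation}
W=\sum_{k\ge0}c_{k}(\tau_{k}-1), \label{W}
\end{equation}
which is a finite sum at every state. The boundary condition in (\ref{lin}) gives
\[
r(\tau_{-1}-1)=c_{-1}(\tau_{0}-1)+\rho/q-r.
\]
Collecting the coefficients of $\tau_{k}-1$ in (\ref{lin}) and using (\ref{c}), we obtain
\begin{equation}
\Q W=-gW+b(\rho/q-r). \label{eig}
\end{equation}
Now $\nabla W=(q^{-1}-1)h$, where
\begin{equation}
h(N,k)=\sum_{j=0}^{k-1}c_{j}\tau_{j}(N)\ge q^{-L(N)}. \label{h}
\end{equation}
Hence $\hQ h=-gh$, and Lemma \ref{L:h} gives $\gamma\ge g$. We treat the three ranges of $\rho$ in turn.

\emph{Case one: $\rho\le q^{n+1}$.} Take
\[
c_{k}=(1+\alpha k)\,r^{-k/2},\qquad\alpha=1-\sqrt{\rho/q^{n+1}}\ge0.
\]
At $k=-1$ this formula gives $(1-\alpha)\sqrt{r}=\rho/q$, as required. Equation (\ref{c}) holds with $g=b(1+r-2\sqrt r)=\gamma_{1}$. Thus $\gamma\ge\gamma_{1}$.

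\emph{Case two: $q^{n+1}\le\rho\le q^{2}$.} Take $c_{k}=(q/\rho)^{k}$, which is again correct at $k=-1$. Equation (\ref{c}) holds with
\[
g=b\left(1+\rho q^{n-1}-\rho/q-q^{n}\right)=\gamma_{2}.
\]
Thus $\gamma\ge\gamma_{2}$.

\emph{Case three: $q^{2}\le\rho<1$.} We tilt the weights of the boundary case $\rho=q^2$. Let $v=q/\sqrt{\rho}\le1$, and consider the Poisson model with the same $n$ and $q$ and with
\[
\lambda_{\ast}=v\lambda,\qquad\mu_{\ast}=\mu/v.
\]
Its rates are $va_{i}$ and $b_{i}/v$, and its load is $q^{2}$. Case two gives it a function $h_{\ast}$ of the form (\ref{h}), with $g=n\mu_{\ast}(1-q)^{2}$. By (\ref{pair}), this means that
\begin{align}
\sum_{i=1}^{n}\left[va_{i}h_{\ast}(\eps^{+i})+v^{-1}b_{i}h_{\ast}(\eps^{-i})\right]
&=n\mu_{\ast}\left[1+q^{2}-(1-q)^{2}\right]h_{\ast}(\eps)\nonumber\\
&=2n\sqrt{\lambda\mu}\,h_{\ast}(\eps). \label{star}
\end{align}
For the original model we put $h(N,k)=v^{L(N)}h_{\ast}(N,k)$. An arrival multiplies $v^{L}$ by $v$. A service multiplies it by $v^{-1}$, or by $1\le v^{-1}$ if the epoch is lost in the smaller copy. So (\ref{pair}) and (\ref{star}) give
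\[
\hQ h\le\left[2n\sqrt{\lambda\mu}-n(\lambda+\mu)\right]h=-\gamma_{3}h.
\]
Thus $\gamma\ge\gamma_{3}$ by Lemma \ref{L:h}.

The same weights bound the distance to equilibrium from the empty state $0$. In all three cases (\ref{h}) shows that $h\ge1$, and $h=1$ on the edge $(0,1)$. By (\ref{contr}), the copies started from $0$ and $e_{1}$ are still apart at time $t$ with probability at most $e^{-gt}$, where $g$ is the corresponding $\gamma_i$. For $0\le F\le1$, the backward equation therefore gives
\[
\left|\frac{\mathrm{d}}{\mathrm{d}t}P_{t}F(0)\right|=n\lambda\left|P_{t}F(e_{1})-P_{t}F(0)\right|\le n\lambda e^{-gt}.
\]
Integrating from $t$ to infinity, we obtain
\begin{equation}
\left\Vert P_{t}(0,\cdot)-p\right\Vert_{\mathrm{TV}}\le\frac{n\lambda}{g}e^{-gt}. \label{tv}
\end{equation}

\subsection{The upper bound}

Let $H$ be a nonnegative integer-valued function of the state with $\nabla H\in\{0,1\}$. Suppose that $H$ decreases at a total rate of at most $\beta$ from every state, and that $E_{p}[\zeta^{2H}]=\infty$ for some $\zeta>1$. For $F_{m}=\zeta^{\min\{H,m\}}$ we have
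\[
\cE(F_{m},F_{m})\le\beta\left(1-\zeta^{-1}\right)^{2}E_{p}\left[F_{m}^{2}\right].
\]
As $m\to\infty$ we have $E_{p}[F_{m}^{2}]\to\infty$. For every $l$, the Cauchy--Schwarz inequality gives
\[
E_{p}[F_{m}]\le\zeta^{l}+\left(p\{H>l\}\,E_{p}\left[F_{m}^{2}\right]\right)^{1/2}.
\]
Letting $m\to\infty$ and then $l\to\infty$ shows that $\mathrm{Var}_{p}(F_{m})/E_{p}[F_{m}^{2}]\to1$. Hence
\begin{equation}
\gamma\le\beta\left(1-\zeta^{-1}\right)^{2}. \label{up}
\end{equation}

First take $H=x_{1}$. It decreases only at a service of rank one, so we may take $\beta=b$. Since $x_{1}\ge G_{n-1}$ by (\ref{read}), we may take $\zeta=r^{-1/2}$. Then (\ref{up}) gives $\gamma\le\gamma_{1}$. Next take $H=L$ and $\beta=n\mu$. Since $L\ge G_{0}$, we may take $\zeta=\rho^{-1/2}$, and (\ref{up}) gives $\gamma\le\gamma_{3}$. This settles the first and third ranges, including their endpoints. At those endpoints the formulas agree: $\gamma_1=\gamma_2$ at $\rho=q^{n+1}$, and $\gamma_2=\gamma_3$ at $\rho=q^2$.

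It remains to treat $q^{n+1}<\rho<q^{2}$. We show that the function $W$ of Case two belongs to $L^{2}(p)$. In the dealing algorithm, $T_{k}$ is the number of customers dealt from round $k$ on. Given $N_{k}=m$, it is distributed as $G_{n-m}+\cdots+G_{n-1}$. This is zero if $m=0$ and is always stochastically smaller than $L$. Hence
\[
E_{p}\left[(\tau_{k}-1)^{2}\right]\le p\{N_{k}\ge1\}\,E_{p}\left[q^{-2L}\right].
\]
The last expectation is finite by Theorem \ref{T:stat}(a), because $\rho<q^{2}$. Since $\rho<q$, Theorem \ref{T:stat}(d) gives $p\{N_{k}\ge1\}^{1/k}\to r$. Therefore
\[
\limsup_{k\to\infty}\left\Vert c_{k}(\tau_{k}-1)\right\Vert_{L^{2}(p)}^{1/k}\le\frac{q}{\rho}\sqrt{r}=\sqrt{q^{n+1}/\rho}<1,
\]
and the series (\ref{W}) converges in $L^{2}(p)$. By (\ref{eig}), the nonconstant function $W-b(\rho/q-r)/\gamma_{2}$ is an eigenfunction of $-\Q$ with eigenvalue $\gamma_{2}$. Thus $\gamma\le\gamma_{2}$. Together with Section 5.2, this proves the following theorem.

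\begin{The}\label{T:gap}
For the Poisson model with any $n\ge2$, $\theta>0$ and $\rho<1$, the spectral gap $\gamma$ of the chain $N(t)$ is given by (\ref{gap}). For $q^{n+1}<\rho<q^{2}$ it is an eigenvalue of $-\Q$, and an eigenfunction is $\sum_{k\ge0}(q/\rho)^{k}(q^{-T_{k}}-1)$ minus its mean. For every $\rho<1$ and $t\ge0$, the chain started empty satisfies (\ref{tv}) with $g=\gamma$.
\end{The}

\begin{Rem}
The upper bound explains the three phases. At low load the slowest event is the draining of one long line, which behaves like an M/M/1 queue with rates $a_{1}$ and $b_{1}$. At high load it is the draining of all lines together, like an M/M/1 queue with rates $n\lambda$ and $n\mu$. In between, the mode $W$ is slower than both.
\end{Rem}

\begin{Rem}\label{R:boson}
Up to a time scale, the arrivals alone form the reflecting Poisson walks of \cite{VP}, with the parameter $t\in(0,1)$ of that paper replaced by $1/q>1$. After symmetrization, $\Q+n(\lambda+\mu)$ has the form of a multiple of the half-line boson Hamiltonian of \cite{DE}, again with parameter $1/q$. The diagonalization in \cite{DE} requires a parameter of modulus less than one and yields a purely absolutely continuous spectrum, so it does not cover our case. Neither correspondence is used in the proofs above.
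\end{Rem}

\section{Supermarket Models in Heavy Traffic and with Fixed Choices}

In this section, we give two applications of the exact solution. The first concerns the Poisson model in heavy traffic, and the second concerns models that need not be reversible.

\subsection{The Poisson model in heavy traffic}

Fix $\theta$ and $\mu$, and let $n\to\infty$ with $n(1-\rho)\to\theta\kappa$, where $0<\kappa<\infty$. For a positive integer $s$, Theorem \ref{T:stat}(a) gives the telescoping product
\[
E_{p}\left[q^{sL}\right]=\prod_{j=0}^{n-1}\frac{1-\rho q^{j}}{1-\rho q^{j+s}}=\prod_{i=0}^{s-1}\frac{1-\rho q^{i}}{1-\rho q^{n+i}}.
\]
Here $n(1-\rho q^{i})\to\theta(\kappa+i)$ and $1-\rho q^{n+i}\to1-e^{-\theta}$. So the $s$th moment of $n\theta^{-1}(1-e^{-\theta})q^{L}$ tends to $\kappa(\kappa+1)\cdots(\kappa+s-1)$. These are the moments of a gamma variable $\Gamma_{\kappa}$ with shape $\kappa$ and scale one, and they determine its distribution. Taking logarithms, and also passing to the limit in (\ref{gap}), we obtain the following corollary.

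\begin{Cor}
For the Poisson model with fixed $\theta>0$ and $\mu$, let $n\to\infty$ and $n(1-\rho)\to\theta\kappa\in(0,\infty)$. Then in steady state
\[
\frac{\theta L}{n}-\log\frac{n(1-e^{-\theta})}{\theta}\Longrightarrow-\log\Gamma_{\kappa},
\qquad\text{and}\qquad
\frac{n\gamma}{\mu\theta^{2}}\to\left\{
\begin{array}{ll}
\kappa^{2}/4, & \kappa\le2,\\
\kappa-1, & \kappa\ge2.
\end{array}\right.
\]
\end{Cor}

\begin{Rem}
For the classical model at load $1-1/n$, Kalimulina \cite{Kal} also obtains logarithmic centering and a non-Gaussian limit, along subsequences on which the fractional part of $\log_{d}n$ converges. In the Poisson model no subsequence is needed, and the limit comes from a formula that is exact for each $n$.
\end{Rem}

\subsection{One mobile server with fixed choice numbers}

Suppose that $d\ge c$ and $f\ge c$ with probability one, for some integer $c\ge2$. This covers the model of Section 5.1 of \cite{Li} when $c=\min\{d,f\}\geq2$. Take $\theta=c-1$. The distribution with generating function $\Phi_{\theta}$ has mean
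\[
\frac{\theta}{1-e^{-\theta}}=\theta+\frac{\theta}{e^{\theta}-1}\le c.
\]
By Jensen's inequality, $\Phi_{\theta}(s)\ge s^{c}\ge\max\{\Phi(s),\Psi(s)\}$ on $[0,1]$. Lemma \ref{L:comp} and Theorem \ref{T:stat}(a) then bound $L$ from above. On the other hand, $L$ increases at rate $n\lambda$ and decreases at rate at most $n\mu$, so it dominates an M/M/1 queue with load $\rho$. Finally, for $j\ge1$,
\[
E[G_{j}]=\frac{\rho q^{j}}{1-\rho q^{j}}\le\frac{1}{e^{\theta j/n}-1}\le\frac{n}{\theta j}.
\]
Therefore, we obtain the following corollary.

\begin{Cor}
Suppose that both choice numbers are at least $c\ge2$. Let $G_{0},\ldots,G_{n-1}$ be the independent geometric variables in (\ref{G}) with $q=e^{-(c-1)/n}$. For every $n\ge2$ and $\rho<1$, the stationary number of customers satisfies
\[
G_{0}\le_{\mathrm{st}}L\le_{\mathrm{st}}G_{0}+G_{1}+\cdots+G_{n-1}.
\]
In particular, its mean exceeds that of the pooled M/M/1 queue by an amount that is bounded uniformly in the load:
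\[
0\le E[L]-\frac{\rho}{1-\rho}\le\frac{n(1+\log n)}{c-1}.
\]
\end{Cor}

\end{document}
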